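# THE DISTRACTOR TAX BY SUPERPOSITION: A SHORT PROOF WITH STRONGER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy trained on raw observations has to learn to ignore irrelevant coordinates. The distractor-tax theorem of *Learning What to Share* (Anonymous, 2027, Theorem 3) quantifies the resulting cost in a linear–quadratic model. We give a short, self-contained proof of all five of its parts. One superposition formula and two triangle inequalities describe the cost landscape. Expanding one square gives the policy-gradient variance floor, and appending one regressor at a time gives the critic's excess risk. No Toeplitz spectrum, augmented value function or inverse-Wishart moment is needed. The argument also strengthens the theorem. The tax is proportional to the number $m$ of distractors, where the original has $(m-d_u)_+$ for action dimension $d_u$. The correlation factor $(1-\rho)/(1+\rho)$ improves to $(1-\rho\sqrt\gamma)/(1+\rho\sqrt\gamma)$, which is optimal in the landscape bound.

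## 1 INTRODUCTION

Observations in reinforcement learning often contain signals that affect neither dynamics nor rewards. Anonymous (2027), the *source paper* below, studies such distractors in federated training. We take its main theorem to be Theorem 3, the distractor tax. This is the quantitative result announced in its abstract and the only theorem with a displayed bound in its main text.

The theorem has five parts:

- (a) Distractors raise a least-squares critic's risk by an exact amount.
- (b) A policy's gain on the distractors adds a positive quadratic cost.
- (c) No baseline removes the noise in the gradient estimate for that gain.
- (d) Stochastic gradient descent (SGD) therefore pays a penalty at every step.
- (e) A learner with a noise-free latent state avoids the penalty.

The original proof treats (b) and (c) with separate tools. For (b), it truncates the horizon, bounds a Toeplitz covariance by Fourier analysis and passes to a matrix limit. For (c), it derives the value function of an augmented system. We obtain both from the formula that writes a trajectory as a sum of responses to independent inputs.

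**Contributions.** (i) We prove the whole theorem from three short lemmas, under its original hypotheses and without invoking any result of the source paper. (ii) We extend the variance floor to every distractor direction, so the tax is positive even when $m\le d_u$. (iii) We find the best constants in the landscape bound.

## 2 RELATED WORK

**The distractor tax.** The only earlier proof we know is in Appendix A.4 of the source paper. We keep several of its ideas: splitting off the exogenous response, locating the variance floor in the next process noise, and using the independence of orthogonal projections of the distractor design. Our proof of (e) is essentially the original one.

**Policy-gradient variance.** Tucker et al. (2018) use the law of total variance to isolate a trajectory term that no state–action baseline can reduce. Our Lemma 2 bounds a part of such a term. Tu & Recht (2019) and Preiss et al. (2019) bound moments of policy-gradient estimators in linear–quadratic systems, with lower bounds for restricted system classes. Han & Yang (2026) write finite-horizon returns as quadratic forms in the underlying noises and compute the variance exactly. We share that viewpoint, but need only one diagonal block of the form.

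**Coloured noise and regression.** Representing coloured noise as filtered white noise and summing the energies of the responses is classical (Åström, 1970). Hollenstein et al. (2024) split a linear–quadratic cost into state and noise terms under coloured exploration. Part (a) rests on partial regression (Frisch & Waugh, 1933; Lovell, 1963), and its Gaussian case is classical (Breiman & Freedman, 1983). The chi-square identity in our Lemma 3 also underlies the usual inverse-Wishart calculation.

## 3 PROBLEM: LINEAR–QUADRATIC CONTROL WITH DISTRACTORS

We use the model of the source paper. The state $s_t\in\mathbb R^d$, distractor $\xi_t\in\mathbb R^m$ and action $a_t\in\mathbb R^{d_u}$ obey

$$s_{t+1}=As_t+Ba_t+w_t,\qquad \xi_{t+1}=\rho\xi_t+\sqrt{1-\rho^2}\,\epsilon_t,\qquad a_t=K_ss_t+K_\xi\xi_t+\sigma\eta_t,$$

with $\rho\in[0,1)$ and $\sigma>0$. The *primitive variables* $s_0,\xi_0,(w_t),(\epsilon_t),(\eta_t)$ are mutually independent. We assume $\mathbb E\|s_0\|^2<\infty$ and $w_t\sim\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$. The other primitive variables are standard Gaussian, and hence so is each $\xi_t$. The learner observes $o_t=[s_t;\xi_t]$.

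**Objective.** For $Q,R\succ0$ and $\gamma\in(0,1)$, set

$$c(s,a)=s^\top Qs+a^\top Ra,\qquad J(K_s,K_\xi)=\mathbb E\sum_{t\ge0}\gamma^tc(s_t,a_t),\qquad J_s(K_s)=J(K_s,0).$$

Let $q_\rho(K_s,K_\xi)$ be the same expected cost when $s_0$ and all $w_t,\eta_t$ are set to zero. Write $A_K=A+BK_s$ and $\mathcal K_\gamma=\{K_s:\operatorname{spr}(A_K)<\gamma^{-1/2}\}$, where $\operatorname{spr}$ is the spectral radius. This open set is assumed nonempty, and $J^\star=\inf_{\mathcal K_\gamma}J_s$.

## 4 THEORY: WHY SUPERPOSITION IS ENOUGH

This section explains the argument. Appendix A contains the full statement and proof.

**Correlation is a sum of delays (Lemma 1).** The discounted cost is a squared norm on trajectories, and a one-step delay $D$ multiplies that norm by $\sqrt\gamma$. The response to one distractor innovation is $(I-\rho D)^{-1}$ applied to the response to a single action. The ratio of their norms therefore lies between $(1+\rho\sqrt\gamma)^{-1}$ and $(1-\rho\sqrt\gamma)^{-1}$.

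**One noise vector per episode suffices (Lemma 2).** Freeze the whole batch except for the process noise that follows each sampled action. Scores and baselines become constants, and the returns become independent quadratic polynomials with a known leading term. This gives a floor on the estimator's mean squared distance from *every* fixed matrix. In particular, an SGD step cannot reliably cancel the current distractor gain, whatever its rank.

**One regressor at a time (Lemma 3).** Appending a Gaussian column preserves, in expectation, the residual sum of squares per degree of freedom. This determines the second moment of the last coefficient, and exchangeability gives the others.

## 5 DISCUSSION

Table 1 compares the two proofs. It leaves out the source paper's Lemma 20 and the gradient formula in its Lemma 18, since its Theorem 3 does not need them.

Table 1: Ingredients of the two proofs.

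| Part | Source paper | This paper |
|---|---|---|
| (a) | Two inverse matrix moments (its Lemma 16); a separate calculation for Gaussian designs | One Gaussian column; Gaussian designs are a special case |
| (b) | An i.i.d. calculation; a Fourier bound (its Lemma 17); truncation, Kronecker products and polarisation | Superposition and two triangle inequalities |
| (c) | Augmented value function (its Lemma 18); nested conditioning (its Lemma 19); passage from one sample to a batch | One conditioning of the batch and one expanded square |
| (d) | Projection onto the gain's kernel and a rank bound | Direct use of the floor |
| (e) | Induction on the iterates | The same |

**Scope.** We do not reprove the source paper's results on representation dynamics and averaging (its Proposition 1 and Theorems 2 and 4), or its corollaries. Like the original, our theorem concerns score-function SGD with a fixed encoder. It does not cover PPO or Adam.

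## A THEORY: SETTING, STATEMENT AND PROOF

### A.1 SETTING

For $K_s\in\mathcal K_\gamma$, define

$$P_\gamma=\sum_{t\ge0}\gamma^t(A_K^t)^\top(Q+K_s^\top RK_s)A_K^t\succeq Q,\qquad M_\gamma=R+\gamma B^\top P_\gamma B\succeq R.$$

The series converges because $\operatorname{spr}(\sqrt\gamma A_K)<1$. Our constants are

$$\beta=\rho\sqrt\gamma,\qquad \kappa=\frac{1-\beta}{1+\beta},\qquad v_{\min}=2\gamma^2\lambda_{\min}(Q)^2\operatorname{tr}(\Sigma_w^2),\qquad f=\frac{d_u\,v_{\min}}{\sigma^2N}.$$

**Definition 1 (estimator).** Let $K_s\in\mathcal K_\gamma$. A batch consists of $N$ episodes and $N$ times $\tau_i$, all independent, with $\Pr(\tau_i=t)=(1-\gamma)\gamma^t$. A bar denotes a value in episode $i$ at time $\tau_i$, as in $\bar\eta_i=\eta^i_{\tau_i}$. Put

$$G_i=\sum_{u\ge0}\gamma^uc(s^i_{\tau_i+u},a^i_{\tau_i+u}),\qquad \hat g=[\hat g_s\ \ \hat g_\xi]=\frac1{\sigma N}\sum_{i=1}^N(G_i-b_i)\,\bar\eta_i\bar o_i^\top.$$

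The baseline $b_i=b(\tau_i,\bar h_i,U)$ is any measurable function of the time, the history $h_t=(o_0,a_0,\dots,o_t,a_t)$, and a random element $U$ independent of the batch. It is *action-independent* if it ignores the last action in the history.

**Definition 2 (raw SGD).** From a deterministic gain with $K_{s,0}\in\mathcal K_\gamma$, iterate $K_{\xi,t+1}=K_{\xi,t}-\alpha_t\hat g_{\xi,t}$, updating $K_{s,t}$ by any rule based on the same data. Given the past $\mathcal F_t$, the step $\alpha_t\ge0$ is known and $\hat g_t$ follows Definition 1 at the current gain. The baseline may depend on the past. If $K_{s,t}\notin\mathcal K_\gamma$, both gains stay fixed from then on.

**Definition 3 (projected latent SGD).** Let $z=W_ss$ with $W_s$ invertible. Let $\mathcal C$ be nonempty, compact and convex, with $\mathcal CW_s\subseteq\mathcal K_\gamma$ and Euclidean projection $\Pi_{\mathcal C}$. From $K_{z,0}\in\mathcal C$, act by $a=K_{z,t}z+\sigma\eta$ and iterate

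$$K_{z,t+1}=\Pi_{\mathcal C}(K_{z,t}-\alpha_t\hat g^z_t).$$

Here $\hat g^z$ is the estimator with $z$ in place of $o$. Its baseline reads only the time, the history of latents, actions and costs, and an independent $U$. The step reads only $K_{z,0}$ and the latent data of earlier iterations. These rules, the law of $U$, $K_{z,0}$ and $\mathcal C$ do not depend on $(m,\rho)$.

### A.2 STATEMENT

**Theorem 1 (the distractor tax).**

**(a) Critic.** Let $S\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$ have any joint law with $\operatorname{rank}S=d$ a.s., where $n\ge d+m+2$. Let $\Xi\in\mathbb R^{n\times m}$ be an independent standard Gaussian matrix. Regress $y$ by least squares on $[S\ \Xi]$ to get $(\hat\theta_s,\hat\theta_\xi)$, and on $S$ to get $\hat\theta_{\rm lat}$. Put $\mathrm{RSS}=\|y-S\hat\theta_{\rm lat}\|^2$.

Take a square-integrable test pair $(s',y')$ and $\xi'\sim\mathcal N(0,I_m)$, independent of each other and of the sample. Let $\mathcal R_{\rm raw}$ and $\mathcal R_{\rm lat}$ be the mean squared test errors of the two fits, given the sample. With $\Sigma_s=\mathbb E[s's'^\top]$ and $T=\operatorname{tr}(\Sigma_s(S^\top S)^{-1})$,

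$$\mathbb E[\mathcal R_{\rm raw}-\mathcal R_{\rm lat}\mid S,y]=(1+T)\,\mathbb E[\|\hat\theta_\xi\|^2\mid S,y]=\frac{m\,(1+T)\,\mathrm{RSS}}{(n-d)(n-d-m-1)}.\tag{1}$$

If $\mathbb E\mathcal R_{\rm lat}<\infty$, then

$$\mathbb E\mathcal R_{\rm raw}-\mathbb E\mathcal R_{\rm lat}=\frac{m\,\mathbb E[(1+T)\,\mathrm{RSS}]}{(n-d)(n-d-m-1)}\ge\frac{m\,\mathbb E[\mathrm{RSS}]}{(n-d)(n-d-m-1)}.$$

Suppose further that $S$ has i.i.d. $\mathcal N(0,\Sigma_s)$ rows with $\Sigma_s\succ0$, that $y=S\theta+e$ with independent $e\sim\mathcal N(0,\varsigma^2I_n)$, and that the test pair follows this model too. Then $\mathbb E\mathcal R-\varsigma^2=\varsigma^2p/(n-p-1)$, with $p=d$ for the latent fit and $p=d+m$ for the raw fit. This excess equals $\varepsilon>0$ at $n=p+1+\varsigma^2p/\varepsilon$, so the raw fit needs $m(1+\varsigma^2/\varepsilon)$ more samples.

**(b) Landscape.** For all gains, $J=J_s+q_\rho$, and $J<\infty$ exactly when $K_s\in\mathcal K_\gamma$. For such $K_s$ there is a symmetric $Z_\rho=Z_\rho(K_s)$ with

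$$q_\rho=\operatorname{tr}(K_\xi^\top Z_\rho K_\xi),\qquad \kappa M_\gamma\preceq(1-\gamma)Z_\rho\preceq\kappa^{-1}M_\gamma.\tag{2}$$

In particular, $Z_0=M_\gamma/(1-\gamma)$, $\nabla_{K_\xi}J=2Z_\rho K_\xi$, and $q_\rho\ge\kappa\lambda_{\min}(R)\|K_\xi\|_F^2/(1-\gamma)$. The unique minimiser of $J(K_s,\cdot)$ is $0$, and $\inf J=J^\star$.

**(c) Variance floor.** Let $K_s\in\mathcal K_\gamma$. For every baseline, every fixed $C\in\mathbb R^{d_u\times m}$ and every orthogonal projection $\Pi$ on $\mathbb R^m$,

$$\mathbb E\|(\hat g_\xi-C)\Pi\|_F^2\ge f\operatorname{tr}\Pi.\tag{3}$$

If $\Pi_\perp$ projects orthogonally onto $\ker K_\xi$, then for every real $\lambda$,

$$\mathbb E\|(\hat g_\xi-\lambda\nabla_{K_\xi}J)\Pi_\perp\|_F^2=\mathbb E\|\hat g_\xi\Pi_\perp\|_F^2\ge(m-\operatorname{rank}K_\xi)f.\tag{4}$$

If the baseline is action-independent and $\mathbb E[(G_1+|b_1|)\|\bar\eta_1\|\|\bar\xi_1\|]<\infty$, then $\mathbb E[\hat g_\xi]\Pi_\perp=0$, so (4) bounds a variance.

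**(d) SGD.** In Definition 2, for every $t\ge1$ and with values in $[0,\infty]$,

$$\mathbb EJ(K_{s,t},K_{\xi,t})-J^\star\ge\big(\mathbb EJ_s(K_{s,t})-J^\star\big)+\frac{\kappa\lambda_{\min}(R)}{1-\gamma}\,\mathbb E[\alpha_{t-1}^2]\,mf.\tag{5}$$

If $K_{s,t-1}\in\mathcal K_\gamma$ a.s., then also $\mathbb E\|K_{\xi,t}\|_F^2\ge\mathbb E[\alpha_{t-1}^2]\,mf$.

**(e) Latent learner.** For a latent $z=W_ss+\delta\xi$ of any dimension, the policy $a=K_zz+\sigma\eta$ has raw gains $(K_zW_s,K_z\delta)$. If $K_zW_s\in\mathcal K_\gamma$ and $M_\gamma$ is evaluated there, then

$$0\le J(K_zW_s,K_z\delta)-J_s(K_zW_s)\le\frac{\|M_\gamma\|\,\|K_z\delta\|_F^2}{\kappa(1-\gamma)}\le\frac{\|M_\gamma\|\,\|K_z\|^2\|\delta\|_F^2}{\kappa(1-\gamma)}.\tag{6}$$

In Definition 3, the joint law of $(K_{z,t}W_s)_{t\ge0}$ does not depend on $(m,\rho)$, and $\sup_tJ_s(K_{z,t}W_s)\le\max_{\mathcal CW_s}J_s<\infty$. For orthogonal $W_s$, this is the law of the same algorithm on the distractor-free problem, with start $K_{z,0}W_s$ and constraint set $\mathcal CW_s$. If $B\ne0$, one unprojected step of positive size takes $K_zW_s$ out of $\mathcal K_\gamma$ with positive probability, for any baseline, and the cost is then infinite.

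Theorem 3 of the source paper follows by dropping (3), replacing $\kappa$ by $(1-\rho)/(1+\rho)\le\kappa$, and replacing $m$ in (d) by $(m-d_u)_+\le m$.

### A.3 LEMMAS

For a sequence $x=(s_t,a_t)_{t\ge0}$, put $\|x\|_\gamma^2=\sum_t\gamma^tc(s_t,a_t)\in[0,\infty]$. This is a weighted $\ell^2$ norm, with inner product $\langle\cdot,\cdot\rangle_\gamma$ on the sequences where it is finite. The delay $D$ prepends a zero, so $\|Dx\|_\gamma=\sqrt\gamma\,\|x\|_\gamma$. Define three linear maps:

$$\Phi s=(A_K^ts,\,K_sA_K^ts)_{t\ge0},\qquad \Psi u=\big((0,u),0,0,\dots\big)+D\Phi Bu,\qquad \Psi_\rho u=\sum_{j\ge0}\rho^jD^j\Psi u.$$

They are the closed-loop responses to an initial state $s$, to one added action $u$, and to added actions $u,\rho u,\rho^2u,\dots$. For $K_s\in\mathcal K_\gamma$, the definitions give $\|\Phi s\|_\gamma^2=s^\top P_\gamma s$ and $\|\Psi u\|_\gamma^2=u^\top M_\gamma u$.

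Write $\xi_t=\sum_{j\le t}\rho^{t-j}\nu_j$, where $\nu_0=\xi_0$ and $\nu_j=\sqrt{1-\rho^2}\,\epsilon_{j-1}$ for $j\ge1$. By linearity, the trajectory of an episode is

$$x=\Phi s_0+\sum_{j\ge0}D^{j+1}\Phi w_j+\sigma\sum_{j\ge0}D^j\Psi\eta_j+\sum_{j\ge0}D^j\Psi_\rho K_\xi\nu_j.\tag{7}$$

At each time only finitely many terms are nonzero, so (7) holds for all gains.

**Lemma 1 (geometric input).** For $K_s\in\mathcal K_\gamma$ and every $u$,

$$\frac{\|\Psi u\|_\gamma}{1+\beta}\le\|\Psi_\rho u\|_\gamma\le\frac{\|\Psi u\|_\gamma}{1-\beta}.$$

*Proof.* The map $\rho D$ scales norms by $\beta<1$. Apply the triangle inequality to $\Psi_\rho u=\sum_j(\rho D)^j\Psi u$ and to $\Psi u=\Psi_\rho u-\rho D\Psi_\rho u$. □

**Lemma 2 (one free noise per episode).** In Definition 1, put $\zeta_i=w^i_{\tau_i}$. Let $\mathcal G$ be generated by $U$, the times, and all primitive variables of the batch other than $\zeta_1,\dots,\zeta_N$. Given $\mathcal G$, the $\zeta_i$ are i.i.d. $\mathcal N(0,\Sigma_w)$, the quantities $b_i,\bar\eta_i,\bar o_i$ are fixed, and

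$$G_i=\gamma\,\zeta_i^\top P_\gamma\zeta_i+(\text{an affine function of }\zeta_i),\qquad\operatorname{Var}(G_i\mid\mathcal G)\ge v_{\min}.\tag{8}$$

*Proof.* Once $U$ and the times are fixed, the $\zeta_i$ are specified members of the independent family of primitive variables. This gives their conditional law. The history through the action at time $\tau_i$ does not involve $\zeta_i$, so $b_i,\bar\eta_i,\bar o_i$ are $\mathcal G$-measurable.

By (7), episode $i$ viewed from time $\tau_i$ onward is $Y_i+D\Phi\zeta_i$ for a $\mathcal G$-measurable sequence $Y_i$. This tail has finite norm a.s., because $J<\infty$ by Theorem 1(b), whose proof uses only Lemma 1. Hence $\|Y_i\|_\gamma<\infty$ a.s., and

$$G_i=\|Y_i+D\Phi\zeta_i\|_\gamma^2=\|Y_i\|_\gamma^2+2\langle Y_i,D\Phi\zeta_i\rangle_\gamma+\gamma\,\zeta_i^\top P_\gamma\zeta_i.$$

The linear and quadratic terms are conditionally uncorrelated, since one is odd in $\zeta_i$ and the other even. The quadratic term is a sum of independent $\chi_1^2$ variables with weights $\gamma\lambda_j$, where the $\lambda_j$ are the eigenvalues of $\Sigma_w^{1/2}P_\gamma\Sigma_w^{1/2}\succeq\lambda_{\min}(Q)\Sigma_w$. By monotonicity of eigenvalues, its variance is $2\gamma^2\sum_j\lambda_j^2\ge v_{\min}$. □

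**Lemma 3 (one Gaussian column).** Let $r$ be the least-squares residual of a fixed $y\in\mathbb R^n$ on $n-\ell$ fixed, linearly independent columns, where $\ell\ge3$. Append a standard Gaussian column. Its fitted coefficient $\vartheta$ and the new residual $r^+$ satisfy

$$\mathbb E\,\frac{\|r^+\|^2}{\ell-1}=\frac{\|r\|^2}{\ell},\qquad \mathbb E\vartheta^2=\frac{\|r\|^2}{\ell(\ell-2)}.$$

*Proof.* Project the new column onto the $\ell$-dimensional orthogonal complement of the old ones. The result is $Lv$, where $L^2\sim\chi^2_\ell$ and $v$ is an independent uniform unit vector of that space. Then $\vartheta=\langle v,r\rangle/L$ and $\|r^+\|^2=\|r\|^2-\langle v,r\rangle^2$. Now use $\mathbb E\langle v,r\rangle^2=\|r\|^2/\ell$ and $\mathbb EL^{-2}=1/(\ell-2)$. □

### A.4 PROOF OF THEOREM 1

**(a) Critic.** Condition on $(S,y)$ and append the columns of $\Xi$ in order. The design keeps full column rank a.s. By Lemma 3, the expected residual sum of squares per degree of freedom stays equal to $\mathrm{RSS}/(n-d)$. The last column is appended at $\ell=n-d-m+1\ge3$, so its coefficient has second moment $\mathrm{RSS}/((n-d)(n-d-m-1))$. The columns are exchangeable, which gives the second equality in (1).

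Let $H$ be the orthogonal projection onto $\operatorname{col}(S)^\perp$. Minimising first over $\theta_s$ shows that $\hat\theta_\xi$ minimises $\|Hy-H\Xi\theta_\xi\|$ and that $\hat\theta_s=\hat\theta_{\rm lat}-(S^\top S)^{-1}S^\top\Xi\hat\theta_\xi$. The raw prediction is therefore the latent prediction plus

$$\hat\theta_\xi^\top\big(\xi'-\Xi^\top S(S^\top S)^{-1}s'\big).$$

The jointly Gaussian matrices $H\Xi$ and $S^\top\Xi$ are uncorrelated, hence independent. Given also $(H\Xi,s',y')$, the added term is thus centred, with variance $\|\hat\theta_\xi\|^2(1+s'^\top(S^\top S)^{-1}s')$. It raises the expected squared error by exactly this amount. Averaging gives the first equality in (1). The unconditional statements follow by taking expectations and using $T\ge0$.

This argument also applies when $S$ has no columns, with $d=0$, $T=0$ and $\mathrm{RSS}=\|y\|^2$. In the Gaussian model with $p$ regressors, subtract the true linear signal from the targets and whiten the regressors. Neither operation changes the prediction error. We are now regressing $e$ on $p$ independent standard Gaussian columns, and the empty fit has risk $\varsigma^2$. So (1), with $(0,p)$ in place of $(d,m)$, gives the expected excess

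$$\frac{p\,\mathbb E\|e\|^2}{n(n-p-1)}=\frac{\varsigma^2p}{n-p-1}.$$

Solving for $n$ gives the sample sizes.

**(b) Landscape.** The terms of (7) are independent and square-integrable at each time, and all except the first are centred. Cross terms therefore vanish in each $\mathbb Ec(s_t,a_t)$. Sum over time by Tonelli's theorem, using $1+(1-\rho^2)\sum_{j\ge1}\gamma^j=(1-\beta^2)/(1-\gamma)$:

$$J=\underbrace{\mathbb E\|\Phi s_0\|_\gamma^2+\frac{\gamma\,\mathbb E\|\Phi w_0\|_\gamma^2+\sigma^2\,\mathbb E\|\Psi\eta_0\|_\gamma^2}{1-\gamma}}_{J_s}+\underbrace{\frac{1-\beta^2}{1-\gamma}\,\mathbb E\|\Psi_\rho K_\xi\xi_0\|_\gamma^2}_{q_\rho}.\tag{9}$$

If $K_s\notin\mathcal K_\gamma$, then $\gamma^t\|A_K^t\|_F^2\ge1$ for all $t$, so

$$\mathbb E\|\Phi w_0\|_\gamma^2\ge\lambda_{\min}(Q)\lambda_{\min}(\Sigma_w)\sum_t\gamma^t\|A_K^t\|_F^2=\infty.$$

If $K_s\in\mathcal K_\gamma$, every squared norm in (9) is a finite quadratic form, the last by Lemma 1. Thus $J<\infty$. Define the symmetric matrix $Z_\rho$ by

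$$u^\top Z_\rho u=\frac{1-\beta^2}{1-\gamma}\,\|\Psi_\rho u\|_\gamma^2.$$

Then $q_\rho=\operatorname{tr}(K_\xi^\top Z_\rho K_\xi)$. Squaring Lemma 1 and multiplying by $1-\beta^2$ gives the bounds in (2). The remaining claims follow from (2), from $M_\gamma\succeq R\succ0$, and from $\kappa=1$ at $\rho=0$.

**(c) Variance floor.** By Lemma 2, the summands of $\hat g_\xi\Pi$ are independent and square-integrable given $\mathcal G$. Mean squared distance from a fixed point is at least the variance, so

$$\mathbb E\big[\|(\hat g_\xi-C)\Pi\|_F^2\mid\mathcal G\big]\ge\frac{v_{\min}}{\sigma^2N^2}\sum_{i=1}^N\|\bar\eta_i\|^2\|\Pi\bar\xi_i\|^2.$$

The vectors $\bar\eta_i$ and $\bar\xi_i$ are independent standard Gaussians, so each term of the sum has mean $d_u\operatorname{tr}\Pi$. This proves (3). Since $(\nabla_{K_\xi}J)\Pi_\perp=2Z_\rho K_\xi\Pi_\perp=0$, it also proves (4).

For the mean, use two transformations that preserve the law of the batch.

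- Apply $I-2\Pi_\perp$ to every $\nu_j$. This leaves each $K_\xi\xi_t$ unchanged, hence also $G_i$, and so negates $G_i\bar\eta_i\bar\xi_i^\top\Pi_\perp$.
- Negate $\bar\eta_i$. This leaves $\bar\xi_i$ and an action-independent $b_i$ unchanged, and so negates $b_i\bar\eta_i\bar\xi_i^\top\Pi_\perp$.

Both products are integrable by hypothesis, so both have mean zero.

**(d) SGD.** If $K_{s,t-1}\notin\mathcal K_\gamma$ with positive probability, the stopping rule and (b) make the left side of (5) infinite. Otherwise, condition on $\mathcal F_{t-1}$. Where $\alpha_{t-1}>0$, apply (3) with $\Pi=I$ and $C=K_{\xi,t-1}/\alpha_{t-1}$ to obtain

$$\mathbb E\big[\|K_{\xi,t}\|_F^2\mid\mathcal F_{t-1}\big]\ge\alpha_{t-1}^2\,mf.$$

This also holds where $\alpha_{t-1}=0$. Take expectations and use $J\ge J_s+\kappa\lambda_{\min}(R)\|K_\xi\|_F^2/(1-\gamma)$, which holds for all gains by (b).

**(e) Latent learner.** Inequality (6) follows from (2) with $K_\xi=K_z\delta$.

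In Definition 3 the policy ignores $\xi$, and so do the latents, costs, baselines and steps. By induction, each iterate is a measurable function of the variables $(s_0,w,\eta,\tau,U)$ of earlier iterations. Neither these functions nor the joint law of their arguments involves $(m,\rho)$.

On $\mathcal K_\gamma$, the matrix $P_\gamma$ solves the linear system $P-\gamma A_K^\top PA_K=Q+K_s^\top RK_s$. The system is nonsingular, since a homogeneous solution satisfies $P=\gamma^t(A_K^t)^\top PA_K^t\to0$. Thus $P_\gamma$ is continuous in $K_s$. By (9), so is $J_s$, which therefore has a finite maximum on the compact set $\mathcal CW_s$.

If $W_s$ is orthogonal, then $z^\top W_s=s^\top$. Right multiplication by $W_s$ turns $\hat g^z$ into the distractor-free estimator, with the baseline and step rules reading $s$ through $W_ss$. As an isometry, it also carries the projection onto $\mathcal C$ to the projection onto $\mathcal CW_s$. The two recursions coincide.

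Finally, let $B\ne0$. After an unprojected step of size $\alpha>0$, the closed-loop matrix has trace

$$\operatorname{tr}(A+BK_zW_s)-\frac{\alpha}{\sigma N}\sum_{i=1}^N(G_i-b_i)\,\bar z_i^\top W_sB\bar\eta_i.$$

On the event $\{\tau_1\ge1\}$, which has probability $\gamma$, the vector $\bar z_1$ has a density and is independent of the a.s. nonzero vector $W_sB\bar\eta_1$. So the coefficient of $G_1$ is a.s. nonzero there. Given $\mathcal G$, (8) then makes the trace a nonconstant polynomial in the nondegenerate Gaussian vector $(\zeta_1,\dots,\zeta_N)$. Its modulus exceeds $d/\sqrt\gamma$ with positive probability. In that case the spectral radius exceeds $\gamma^{-1/2}$, and the cost is infinite by (b). □

### A.5 REMARK: THE LANDSCAPE CONSTANTS ARE OPTIMAL

Fix $\rho$ and $\gamma$. Take $d=d_u=1$, $B=Q=R=1$, $K_s=0$ and $A=\varphi/\sqrt\gamma$ with $|\varphi|<1$. The state part of $\Psi1$ is $y=(0,1,A,A^2,\dots)$. With $p=\|y\|_\gamma^2=\gamma/(1-\varphi^2)$, we have $\langle D^iy,D^{i+j}y\rangle_\gamma=\gamma^i(\gamma A)^jp$ for $i,j\ge0$. Summing the geometric series and adding the action cost gives

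$$M_\gamma=1+p,\qquad(1-\gamma)Z_\rho=1+p\,\frac{1+\beta\varphi}{1-\beta\varphi}.$$

As $\varphi\to\pm1$, we have $p\to\infty$ and $(1-\gamma)Z_\rho/M_\gamma\to\kappa^{\mp1}$. Neither constant in (2) can therefore be improved as a function of $(\rho,\gamma)$.
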